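\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Price of Stochasticity for Self-Correcting Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hallucinated training scores a model by how often its rollout disagrees with a rollout of the environment. \citet{talvitie2017} showed that in deterministic environments this score gives credit for self-correction, and left the stochastic case open. The natural remedy is to couple the randomness of the two rollouts. This paper determines how much that remedy can achieve for a model whose predictions are within $\eps$ of the truth at every depth. Under step-by-step couplings, such as shared random seeds, the disagreement rate can stay constant as $\eps \to 0$, even with three states. With any bounded lookahead it can be $\Omega(1/\log(1/\eps))$, even if the entropy of the environment's state is an arbitrarily small constant. With unrestricted couplings the worst case is $\Theta(\min\{1, \eps(1+\cH)\})$, where $\cH$ is that entropy. The upper bound holds for every horizon and needs no mixing assumption.
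\end{abstract}

\section{Introduction}

A planner in model-based reinforcement learning (MBRL) feeds a learned model its own predictions. A model that errs with probability $\eps$ per step may be useless after $1/\eps$ steps, or it may recover from each error and stay accurate indefinitely. One-step error cannot tell these cases apart. The bounds that it yields \citep{kearns2002,abate2014} grow with the horizon, and this growth is unavoidable \citep{lobel2024}.

Hallucinated training \citep{talvitie2014,venkatraman2015} runs the model alongside the environment and penalizes disagreement between the two rollouts. \citet{talvitie2017} proved that, for deterministic dynamics and a blind rollout policy, the resulting \emph{hallucinated error} lies between the multi-step error and the one-step bound. The same paper showed that a single coin toss gives a perfect model a positive hallucinated error. It suggested that the difficulty extends to all methods that compare sample rollouts, and asked whether determinism and blindness can be relaxed. Related failures are known for multi-step reward prediction losses \citep{jiang2024}.

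In the coin example the two rollouts are independent. If they shared a random seed, a perfect model would have no error. More generally, the rollouts may be joined by any \emph{coupling}, and their disagreement still bounds the value error. Optimizing over step-by-step couplings gives a bisimulation metric, or bicausal transport distance \citep{moulos2020,oconnor2022,calo2024}. Optimizing over all couplings gives the $\bar d$-distance of \citet{ornstein1973}. Both vanish for a perfect model. What matters for MBRL is whether they are also small for an imperfect model that self-corrects. Standard horizon-free bounds on $\bar d$ do not settle this, since they start from one-step divergences and assume that the dynamics forget their past at a known rate \citep{marton1996,chazottes2020}.

This paper gives lower bounds for step-by-step couplings (Section~\ref{sec:step}), couplings with bounded lookahead (Section~\ref{sec:look}), and arbitrary couplings (Section~\ref{sec:any}). The first two show that a little stochasticity can remove nearly all of the credit for self-correction. The third shows that every coupling can overstate the multi-step error by a factor proportional to the entropy of the environment's state. The main technical result is that this last factor is exactly right, up to a constant, for rollouts of any length (Section~\ref{sec:upper}). The same factors govern the quality of a model selected by hallucinated error (Section~\ref{sec:select}).

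\subsection{Notation and background}

Consider a finite Markov decision process (MDP) with known rewards in $[0,M]$, a discount factor $\gamma$, and a rollout depth $T \ge 2$. Fix the initial state and action. Two kinds of rollout policy can be treated together.

A \emph{blind} policy ignores the state. In this case we also fix the action sequence, execute it in both the environment and the model, and let $X_t$ and $Z_t$ be their states after $t$ steps. For a \emph{Markov} policy we run the policy in each, and let $X_t$ and $Z_t$ be state-action pairs. In either case $X = X_{0:T-1}$ and $Z = Z_{0:T-1}$ are Markov chains on a finite set $\mathcal X$, with $X_0 = Z_0 = x_0$. We call the elements of $\mathcal X$ states. Our upper bounds may be averaged over whatever has been fixed.

Let $K_t$ and $\hat K_t$ be the transition matrices of the two chains from time $t$ to $t+1$. They may depend on $t$, so unrolled models are included. Write
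\[
K_{ab} = K_a \cdots K_{b-1}, \qquad \hat K_{ab} = \hat K_a \cdots \hat K_{b-1}, \qquad \Delta_{ab} = K_{ab} - \hat K_{ab},
\]
where an empty product is the identity. Matrices act on functions by $(Kf)(x) = \sum_y K(x,y) f(y)$. The \emph{multi-step error} at depth $t$, and its average, are
\[
m_t = \tfrac12 \|\Delta_{0t}(x_0,\cdot)\|_1, \qquad m = \frac1T \sum_{t=0}^{T-1} m_t .
\]
A state $x$ is \emph{reachable} at time $a$ if $\Pr(X_a = x) > 0$. Call the model \emph{$\eps$-accurate} if
\[
\tfrac12 \|\Delta_{ab}(x,\cdot)\|_1 \le \eps \quad \text{for all } 0 \le a < b < T \text{ and all } x \text{ reachable at time } a .
\]
This is a strong form of self-correction: from any real state, the model's error never accumulates beyond $\eps$. No condition is placed on rollouts that start in states only the model produces.

Let $\Ent$ denote Shannon entropy and $I$ mutual information, both in nats. We measure stochasticity by
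\[
\cH = \frac1T \sum_{t=1}^{T-1} \Ent(X_t), \qquad \cI = \frac1T \sum_{t=1}^{T-1} I(X_{t-1}; X_t).
\]
Neither depends on the model. If at most $n$ states are reachable at each time, then $\cI \le \cH \le \ln n$. Deterministic dynamics with a blind policy give $\cH = 0$.

All of our examples have a single action, so their policies are blind. Their transitions depend on time. Adding a clock to the state makes them stationary MDPs without changing any of the quantities above.

\section{Coupled hallucinated error}

A \emph{coupling} is a joint distribution of $(X,Z)$ under which each rollout has its own correct distribution. Its \emph{hallucinated error} at depth $t$, and the average, are
\[
h_t = \Pr(X_t \ne Z_t), \qquad h = \frac1T \sum_{t=0}^{T-1} h_t .
\]
Let $h^*$ be the minimum of $h$ over all couplings. A coupling is \emph{step-by-step} if, given $(X_{0:t}, Z_{0:t})$, the next states have distributions $K_t(X_t,\cdot)$ and $\hat K_t(Z_t,\cdot)$. Let $\eps_{val}$ be the absolute difference between the expected discounted returns of $X$ and $Z$. The next lemma collects standard facts. Proofs not given in the text are in the appendix.

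\begin{lem}\label{lem:basic}
For every coupling, $m_t \le h_t$ and
\[
\eps_{val} \le M \sum_{t=1}^{T-1} \gamma^t m_t \le M \sum_{t=1}^{T-1} \gamma^t h_t .
\]
If $\cH = 0$ then $h_t = m_t$. An $\eps$-accurate model has a step-by-step coupling with $h_t \le 1 - (1-\eps)^t$.
\end{lem}

For deterministic dynamics and a blind policy, the average of $h_t$ over initial states and action sequences is the expectation in Lemma~7 of \citet{talvitie2017}. In that setting an $\eps$-accurate model has $h_t \le \eps$ at every depth, so it receives full credit for self-correction. The bound $1-(1-\eps)^t$ uses only one-step accuracy and gives no credit. We ask where stochastic environments fall between these extremes. We use the undiscounted average $h$ throughout. When $T \le 1/(1-\gamma)$, discounting changes it by at most a factor of $e$.

\subsection{Step-by-step couplings}\label{sec:step}

Step-by-step couplings include independent rollouts, a fresh shared seed at each step, and the couplings that define bisimulation metrics. They repair the original coin example. They all fail if the coin is tossed at a random time.

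\begin{prop}\label{prop:coin}
For every $\eps \in (0,1]$ there are a three-state environment and an $\eps$-accurate model such that every step-by-step coupling has, for every $t$,
\[
h_t \ge \tfrac12 \big(1 - (1-\eps)^{\lfloor t/2 \rfloor}\big).
\]
\end{prop}
\begin{proof}
The states are $0$ and $\pm1$. The initial state is $0$, and $\pm1$ are absorbing. At each \emph{opportunity}, a chain in state $0$ moves to each of $\pm 1$ with probability $\eps/2$. Otherwise it stays. The environment's opportunities are the odd steps, and the model's are the even steps. In any interval their numbers differ by at most one, so the model is $\eps$-accurate.

Under a step-by-step coupling, $X_t$ and $Z_t$ are martingales with respect to the joint history. At each step one of them cannot move. Hence $X_t Z_t$ is a martingale, and $\E[X_t Z_t] = 0$. Therefore
\[
4 h_t \ge \E\big[(X_t - Z_t)^2\big] = \Pr(X_t \ne 0) + \Pr(Z_t \ne 0) \ge 2\big(1 - (1-\eps)^{\lfloor t/2 \rfloor}\big). \qedhere
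\]
\end{proof}

For $t \ge 2$ this matches the one-step bound up to a constant factor. It holds at each depth separately, so choosing a different coupling for each depth does not help. The mechanism is that the two chains reveal the same information at slightly different times. Sensitivity to such timing is well known for adapted transport distances \citep{backhoff2020}. The point here is that it persists when every multi-step prediction is accurate.

\subsection{Bounded lookahead}\label{sec:look}

The failure in Proposition~\ref{prop:coin} can be avoided by letting $Z$ copy $X$ one step late. This coupling is not step-by-step, but it can be generated while the environment runs. Say that a coupling has \emph{lookahead} $L \ge 1$ if, for every $t$, the sequence $Z_{0:t}$ is conditionally independent of $X$ given $X_{0:t+L-1}$ (truncated at time $T-1$). Thus the model's rollout may consult the next $L$ environment states before each move. Step-by-step couplings and delayed copying both have lookahead $1$.

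\begin{theorem}\label{thm:look}
Let $\eps \in (0,\frac12]$, $p \in (0,1]$, and $T = 4nL+2$ for integers $n, L \ge 1$. There are an environment with at most $n+2$ reachable states at each time and $\cH \le p \ln\frac{e(n+1)}{p}$, and an $\eps$-accurate model, such that every coupling with lookahead $L$ has
\[
h_t \ge \tfrac{2p}{7} \min\{1, n\eps\} \quad \text{for all } t \ge T/2, \qquad \text{and so} \qquad h \ge \tfrac{p}{7} \min\{1, n\eps\}.
\]
\end{theorem}

The environment is a corridor with $n$ exits, entered with probability $p$. Each exit opens once and is taken with probability $\eps$. The model opens every exit $L$ steps early. Its rollout must therefore decide whether to take an exit before it can see the environment's decision, and it cannot follow later.

With $p = 1$ and $n \le 1/\eps$, the ratio $h/\eps$ is linear in the number of states, and hence exponential in the entropy. Smaller values of $p$ show that no function of the entropy bounds this ratio. Fix any $H \in (0,1]$ and take
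\[
n = \lceil 1/\eps \rceil, \qquad \lambda = \ln\frac{2e}{\eps H}, \qquad p = \frac{H}{2\lambda}.
\]
Since $n+1 \le 2/\eps$, we have $\cH \le p(\lambda + \ln 2\lambda) \le H$, and yet
\begin{equation}\label{eq:slow}
h \ge \frac{H}{14 \ln\big(2e/(\eps H)\big)} .
\end{equation}
At zero entropy the error is at most $\eps$. At any fixed positive entropy it can be of order $1/\log(1/\eps)$. For $L = 1$ and fixed $H$, the bound \eqref{eq:slow} is within a factor $O(\log T)$ of the one-step bound.

\subsection{Arbitrary couplings}\label{sec:any}

The corridor is easy in hindsight, because the model's rollout can take whichever exit the environment eventually takes. We now allow the coupling to inspect the environment's whole rollout.

\begin{theorem}\label{thm:lamps}
Let $\eps \in (0,1]$ and $T = 2^k + 1$ for an integer $k \ge 1$. There are an environment with $\cH \le k \ln 2$ and an $\eps$-accurate model with $m = 0$ such that
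\[
h^* \ge \tfrac17 \min\{1, k\eps\}.
\]
\end{theorem}

The environment is a row of $k$ pixels. Pixel $j$ is redrawn at random every $2^j$ steps and is otherwise constant. The model has one flaw: halfway through each period of a pixel, it flips that pixel with probability $\eps$. A prediction from one time to another exposes the flaw in only one pixel. A whole rollout exposes it in all of them. The use of one hidden defect per scale is adapted from hard instances in monotonicity testing \citep{ergun2000}; see also \citet{beneliezer2019}.

This model has no value error from $x_0$ for any reward function. Like the model in the Shooter experiments of \citet{talvitie2017}, it is factored over pixels. Note that Theorem~\ref{thm:lamps} concerns one pair of rollouts scored at all depths, as in hallucinated training. Optimizing an unrestricted coupling separately for each depth would just compute $m_t$.

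\section{A matching upper bound}\label{sec:upper}

Theorem~\ref{thm:lamps} spends one bit of entropy on each time scale. One might expect a better example to spend less. By Pinsker's inequality, $\delta^2$ nats can be enough to change a prediction by $\delta$, which suggests spreading a fixed entropy over more and more scales. We now show that this cannot succeed.

We use Kantorovich--Rubinstein duality \citep{villani2009}: on a finite metric space, the least expected distance under a coupling of two distributions equals the largest difference between the expectations of a $1$-Lipschitz function. For the Hamming distance this says that
\begin{equation}\label{eq:dual}
T h^* = \max_F \big(\E F(X) - \E F(Z)\big),
\end{equation}
where $F : \mathcal X^T \to \mathbb R$ ranges over functions that change by at most $1$ when one coordinate changes.

Fix such an $F$. For a sequence of states $w$, define
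\[
V_u^w(y) = \E\big[F(w_{0:u-1}, Z_{u:T-1}) \,\big|\, Z_u = y\big], \qquad g_u^w = (K_u - \hat K_u) V_{u+1}^w ,
\]
where the expectation is over a model rollout started in $y$ at time $u$. Thus $g_u^w(x)$ is the effect on $F$ of the model's error in state $x$, when the recorded history is $w_{0:u}$. The state $x$ need not be consistent with that history.

Extend the environment to negative times by setting $X_t = x_0$ and letting $K_t$ be the identity for $t < 0$. For $0 \le u \le T-2$ and $s \le u$, let
\[
A(s,u) = \E\big[(K_{su}\, g_u^X)(X_s)\big].
\]
Here the history is the real rollout, but the error is evaluated on a second environment rollout that branches from the first at time $s$. For $r \le s \le a$, let
\[
\phi(r,s,a) = \E \big\| K_{sa}(X_s,\cdot) - K_{ra}(X_r,\cdot) \big\|_1 .
\]
This is how much the true forecast of $X_a$ changes between times $r$ and $s$.

\begin{lem}\label{lem:branch}
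Suppose the model is $\eps$-accurate. Then
\[
\E F(X) - \E F(Z) = \sum_{u=0}^{T-2} A(u,u), \qquad \sum_{u=0}^{T-2} A(0,u) \le 2Tm,
\]
and whenever $r \le s \le a$ and $0 \le a < b \le T-1$,
\[
\sum_{u=a}^{b-1} \big(A(s,u) - A(r,u)\big) \le 2\eps\,(2b - a - r - 2)\, \phi(r,s,a).
\]
\end{lem}

The plan is to move every branching time from $u$ back to $0$, roughly doubling its distance from $u$ at each stage. By Lemma~\ref{lem:branch}, a stage costs $O(\eps\phi)$ per time step. Pinsker's inequality bounds $\phi$ by the square root of an information term. The information terms have a bounded sum over the stages, but their square roots need not. The next lemma removes the square root by using an intermediate time.

\begin{lem}\label{lem:forget}
For $r \le s \le v \le a \le T-1$,
\[
\phi(r,s,a) \le \sqrt{8\, I(X_s; X_v \mid X_r)\; I(X_v; X_a \mid X_r)} .
\]
\end{lem}

For news at time $s$ to affect the forecast of $X_a$, it must affect the forecast of $X_v$, and the value of $X_v$ must in turn matter for $X_a$. Each requirement contributes one square root. The Cauchy--Schwarz step in the proof comes from the entropy method for random walks \citep{benjamini2015}. Summing over the stages gives the main upper bound.

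\begin{theorem}\label{thm:upper}
For every environment, every depth $T$, and every $\eps$-accurate model,
\[
m \le h^* \le 2m + \eps\big(8 \min\{1,\cH\} + 99\, \cI\big) \le 2m + 107\,\eps\,\cH .
\]
\end{theorem}

In particular, two Markov chains on $n$ states whose multi-step transitions all agree to within $\eps$ can be coupled, from a common start, to disagree on an expected fraction at most $\eps(2 + 107 \ln n)$ of the steps. This holds for every horizon and however slowly the chains mix. States that only the model produces do not count toward $n$. The first bound also gives $h^* \le \eps(10 + 99\,\cI)$. So randomness that is forgotten after one step, such as independent pixel noise, costs only a constant factor however large its entropy.

\begin{cor}\label{cor:law}
For $\eps \in (0,1]$ and $H \ge 0$, let $\bar h(\eps,H)$ be the supremum of $h^*$ over all depths, all environments with $\cH \le H$, and all $\eps$-accurate models. Then
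\[
\tfrac{1}{21} \min\{1, \eps(1+H)\} \le \bar h(\eps,H) \le 107 \min\{1, \eps(1+H)\}.
\]
\end{cor}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $m \le \eps$ and $h^* \le 1$. If $H \ge \ln 2$, apply Theorem~\ref{thm:lamps} with $k = \lfloor H/\ln 2 \rfloor$, which satisfies $1 + H \le 3k$. If $H < \ln 2$, take $T = 2$, a deterministic environment, and a model that errs with probability $\eps$. Then $h^* = \eps/2$.
\end{proof}

The long rollouts in Theorem~\ref{thm:lamps} are needed. There are only $\lceil \log_2 T \rceil$ doubling stages and $\phi \le 2$, so our proof also caps $h^*/\eps$ at $O(\log T)$. Entropy is therefore the limiting quantity for long rollouts and for nearly deterministic environments. In the latter case, comparing Corollary~\ref{cor:law} with \eqref{eq:slow} shows that hindsight reduces an error of order $1/\log(1/\eps)$ to order $\eps$.

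\subsection{Impact of averaging over states}

Theorem~\ref{thm:upper} assumes accuracy from every reachable state. Error bounds in MBRL are often averaged over the states that a rollout visits. Under that weaker assumption the price is again exponential in the entropy, even in hindsight.

\begin{prop}\label{prop:avg}
Let $k \ge 1$ and $0 < \eps \le 1/k$. There are an environment with $\cH \le \ln(2k)$ and a model such that $\frac12 \E\|\Delta_{ab}(X_a,\cdot)\|_1 \le \eps$ for all $a < b$, but $h^* \ge k\eps/3$.
\end{prop}
\begin{proof}
Modify the example in the proof of Theorem~\ref{thm:lamps}. The first step draws $j$ uniformly from $\{1,\dots,k\}$, and from then on the state consists of $j$ and pixel $j$ alone. The model's flip probability is $k\eps$. From $a = 0$ there is no error. For $1 \le a < b$ the error is $k\eps$ for one value of $j$ and zero for the others, so its mean is $\eps$.

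Suppose the model flips its pixel during some period. Then the rollouts disagree for at least half of that period, whatever the environment does. Hence $h^* \ge \frac{T-1}{T} \cdot \frac{k\eps}{2} \ge k\eps/3$.
\end{proof}

\section{Consequences for model selection}\label{sec:select}

A loose bound may still rank models correctly. The gaps above do affect the ranking. Fix one of the three families of couplings, and let a model's \emph{score} be its least value of $h$ over that family.

\begin{prop}\label{prop:select}
(a) Suppose arbitrary couplings are allowed and the model class contains an $\eps$-accurate model. Then any model of least score has $m \le \eps(2 + 107\,\cH)$.

(b) Take the example of Proposition~\ref{prop:coin}, Theorem~\ref{thm:look}, or Theorem~\ref{thm:lamps}, with its family of couplings. Let $\delta > 0$ be less than the score of its $\eps$-accurate model. There are a reward function and a second model, with a lower score, such that the first model has no value error and the second has value error $\delta M \sum_{t=1}^{T-1} \gamma^t$.
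\end{prop}
\begin{proof}
For (a), the selected model has $m \le h^*$. Its $h^*$ is at most that of the $\eps$-accurate model, which Theorem~\ref{thm:upper} bounds.

For (b), add an absorbing state with reward $0$, and give all other states reward $M$. The second model equals the environment, except that its first step enters the new state with probability $\delta$. Let its rollout copy the environment's unless this happens. That coupling is step-by-step, so it belongs to all three families, and it has $h \le \delta$. The value errors are immediate.
\end{proof}

The rejected model in (b) has value error at most $\eps M \sum_{t=1}^{T-1} \gamma^t$ for \emph{every} reward function. So each lower bound on $h/\eps$ is also a factor that can be lost by minimizing hallucinated error, even with unlimited data and exact optimization.

\section{Conclusions and future work}

Determinism lets hallucinated error give full credit for self-correction. We have measured how much of that credit survives in stochastic environments. Step-by-step couplings can lose essentially all of it with three states, and bounded lookahead can lose nearly all of it at any positive entropy. Unrestricted couplings lose a factor of order $1 + \cH$ in the worst case, and never more. This last guarantee applies to Markov policies as well as blind ones.

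Theorem~\ref{thm:upper} concerns an objective and does not provide a training algorithm. Its coupling is obtained by duality and depends on the true dynamics. It is open whether a comparable coupling can be found efficiently from sample rollouts. Theorem~\ref{thm:look} shows that such a method could not work through a window of fixed length.

Two quantitative questions also remain. The constants in Corollary~\ref{cor:law} have not been optimized. For bounded lookahead we have shown that $h/\eps$ can be linear in the number of reachable states, but we do not know whether any function of that number bounds it from above.

\appendix
\section*{Appendix: Proofs}
\allowdisplaybreaks

\setcounter{lem}{0}
\begin{lem}
For every coupling, $m_t \le h_t$ and $\eps_{val} \le M \sum_t \gamma^t m_t \le M \sum_t \gamma^t h_t$. If $\cH = 0$ then $h_t = m_t$. An $\eps$-accurate model has a step-by-step coupling with $h_t \le 1 - (1-\eps)^t$.
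\end{lem}
\begin{proof}
The total variation distance between the distributions of $X_t$ and $Z_t$ is $m_t$. So the expected rewards at time $t$ differ by at most $M m_t$, and any coupling has $\Pr(X_t \ne Z_t) \ge m_t$. If $X_t$ is a constant $x$, both $h_t$ and $m_t$ equal $\Pr(Z_t \ne x)$.

For the last claim, couple the next states maximally while the rollouts have always agreed, and independently afterward. While they agree, the common state is reachable, so they agree for another step with probability at least $1-\eps$.
\end{proof}

\setcounter{lem}{2}
\begin{theorem}
Let $\eps \in (0,\frac12]$, $p \in (0,1]$, and $T = 4nL+2$. There are an environment with at most $n+2$ reachable states at each time and $\cH \le p \ln\frac{e(n+1)}{p}$, and an $\eps$-accurate model, such that every coupling with lookahead $L$ has $h_t \ge \frac{2p}{7}\min\{1,n\eps\}$ for all $t \ge T/2$.
\end{theorem}
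\begin{proof}
\emph{Construction.} At the first step both chains move to a corridor state with probability $p$, and otherwise to an absorbing idle state. There are also $n$ absorbing exits, labeled $1, \dots, n$. Let $\tau_i = (2i-1)L + 1$. If the model is in the corridor at time $\tau_i - 1$, it is in exit $i$ at time $\tau_i$ with probability $\eps$. The environment follows the same rule with $\tau_i + L$ in place of $\tau_i$. No other moves occur.

For $t \ge 1$, the chain rule gives
\[
\Ent(X_t) \le p \ln\tfrac1p + (1-p)\ln\tfrac{1}{1-p} + p\ln(n+1) \le p \ln\tfrac{e(n+1)}{p}.
\]

\emph{Accuracy.} There is no error from an absorbing state. The error from $x_0$ is $p$ times the error from the corridor at time $1$. So suppose both chains are in the corridor at time $a$, and consider the exits that open during $(a,b]$. Since $\tau_1 < \tau_1 + L < \tau_2 < \cdots$, the two chains meet the same exits, except that the environment may have one extra exit at the beginning and the model may have one extra at the end.

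If the environment has no extra exit, the distributions at time $b$ differ only in that the model may move mass at most $\eps$ from the corridor to its extra exit. If the environment has an extra exit, it assigns that exit probability $\eps$. It assigns each common exit $1-\eps$ times the model's probability. It also meets at least as many exits as the model, so it is no more likely to remain in the corridor. In both cases the total variation distance is at most $\eps$.

\emph{Lower bound.} Fix a coupling with lookahead $L$. Given $X_{0:\tau_i+L-1}$, the event $\{Z_{\tau_i} = i\}$ is independent of the event $\{X_{\tau_i+L} = i\}$, and the latter has probability at most $\eps$. Hence
\[
\Pr(Z_{\tau_i} = i,\ X_{\tau_i+L} \ne i) \ge (1-\eps) \Pr(Z_{\tau_i} = i).
\]
These events are disjoint for different $i$. Each implies $X_t \ne Z_t$ for all $t \ge \tau_n + L = T/2$. For such $t$,
\[
h_t \ge (1-\eps)\, p\, \big(1 - (1-\eps)^n\big) \ge \tfrac12 (1 - e^{-1})\, p \min\{1, n\eps\} \ge \tfrac{2p}{7} \min\{1, n\eps\}. \qedhere
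\]
\end{proof}

\begin{theorem}
Let $\eps \in (0,1]$ and $T = 2^k+1$. There are an environment with $\cH \le k\ln 2$ and an $\eps$-accurate model with $m = 0$ such that $h^* \ge \frac17 \min\{1, k\eps\}$.
\end{theorem}
\begin{proof}
\emph{Construction.} At times $t \ge 1$ the state consists of binary pixels $1, \dots, k$. Write $c = t-1 \in \{0, \dots, 2^k - 1\}$ for the clock. In both chains, pixel $j$ is drawn uniformly when the clock reaches a multiple of $2^j$, including $0$. In the model it is also flipped with probability $\eps$ when the clock reaches a value congruent to $2^{j-1}$ modulo $2^j$. Otherwise it is unchanged. All draws and flips are independent. At every time $t \ge 1$ both chains are uniform on $\{0,1\}^k$, so $m = 0$ and $\cH \le k \ln 2$.

\emph{Accuracy.} Start both chains in the same state at clock $c$, and stop at clock $c' > c$. If $\lfloor c/2^j \rfloor \ne \lfloor c'/2^j \rfloor$, pixel $j$ has been redrawn and is uniform in both chains. If $\lfloor c/2^{j-1} \rfloor = \lfloor c'/2^{j-1} \rfloor$, it is unchanged in both. Exactly one $j$ satisfies neither condition, namely the position of the most significant bit in which $c$ and $c'$ differ. That pixel is unchanged in the environment and flipped with probability $\eps$ in the model. The pixels are independent, so the total variation distance is $\eps$.

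\emph{Lower bound.} A block of level $j$ is a set of clock values of the form $\{i2^j, \dots, (i+1)2^j - 1\}$. For each block $B$ define a number $N_B$ from the model's flips. At level $0$ let $N_B = 1$. If $B$ has level $j \ge 1$ and halves $B'$ and $B''$, let
\[
N_B = \begin{cases}
\max\{N_{B'}, N_{B''}\} & \text{if the model flips pixel $j$ between $B'$ and $B''$,}\\
N_{B'} + N_{B''} & \text{otherwise.}
\end{cases}
\]
In any environment rollout, pixel $j$ is constant on $B$. If the model flips it, the rollouts disagree throughout one of the two halves. By induction, under any coupling they agree at no more than $N_B$ times in $B$.

Let $q_j = \E[N_B^2]$ for a block of level $j$. The flip is independent of $N_{B'}$ and $N_{B''}$. Since $(x+y)^2 \le 2x^2 + 2y^2$ and $\max\{x,y\}^2 \le x^2 + y^2$,
\[
q_j \le 4(1-\eps) q_{j-1} + 2\eps\, q_{j-1} = 4(1 - \eps/2)\, q_{j-1}.
\]
So the expected number of agreements at times $t \ge 1$ is at most $\sqrt{q_k} \le 2^k e^{-k\eps/4}$. Therefore
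\[
h^* \ge \frac{2^k}{2^k+1}\big(1 - e^{-k\eps/4}\big) \ge \tfrac23 (1 - e^{-1/4}) \min\{1, k\eps\} \ge \tfrac17 \min\{1, k\eps\}. \qedhere
\]
\end{proof}

\begin{lem}
Suppose the model is $\eps$-accurate. Then $\E F(X) - \E F(Z) = \sum_{u=0}^{T-2} A(u,u)$ and $\sum_{u=0}^{T-2} A(0,u) \le 2Tm$. Whenever $r \le s \le a$ and $0 \le a < b \le T-1$,
\[
\sum_{u=a}^{b-1} \big(A(s,u) - A(r,u)\big) \le 2\eps\,(2b - a - r - 2)\, \phi(r,s,a).
\]
\end{lem}
\begin{proof}
The function $V_{u+1}^X$ depends only on $X_{0:u}$. Hence
\[
\E\big[V_{u+1}^X(X_{u+1}) \,\big|\, X_{0:u}\big] = (K_u V_{u+1}^X)(X_u).
\]
By the definition of $V$, we also have $V_u^X(X_u) = (\hat K_u V_{u+1}^X)(X_u)$. Therefore
\[
A(u,u) = \E\big[V_{u+1}^X(X_{u+1}) - V_u^X(X_u)\big].
\]
Summing over $u$ gives the first claim, since $V_{T-1}^X(X_{T-1}) = F(X)$ and $V_0^X(x_0) = \E F(Z)$.

Next fix any sequence $w$, and let $\psi_u^w = V_u^w - \hat K_u V_{u+1}^w$. Then
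\[
\psi_u^w(y) = \E\big[F(w_{0:u-1}, y, Z_{u+1:T-1}) - F(w_{0:u-1}, w_u, Z_{u+1:T-1}) \,\big|\, Z_u = y\big],
\]
so $|\psi_u^w(y)| \le 1$. For $a \le u$ we have the matrix identity
\[
K_{au}(K_u - \hat K_u) = \Delta_{a,u+1} - \Delta_{au} \hat K_u .
\]
Applying it to $V_{u+1}^w$ gives
\[
K_{au}\, g_u^w = \Delta_{a,u+1} V_{u+1}^w - \Delta_{au} V_u^w + \Delta_{au} \psi_u^w .
\]
Since $\Delta_{aa} = 0$, summing over $u$ yields
\begin{equation}\label{eq:frozen}
G_{ab}^w := \sum_{u=a}^{b-1} K_{au}\, g_u^w = \Delta_{ab} V_b^w + \sum_{u=a+1}^{b-1} \Delta_{au} \psi_u^w .
\end{equation}

For the second claim, take $a = 0$ and $b = T-1$, and evaluate \eqref{eq:frozen} at $x_0$. The term with index $u$ is at most $2m_u$. The values of $V_{T-1}^w$ lie within $1$ of each other, and each row of $\Delta_{0,T-1}$ sums to zero, so the first term is at most $2m_{T-1}$. Thus $G_{0,T-1}^w(x_0) \le 2Tm$ for every $w$. The claim follows because $\sum_u A(0,u) = \E\, G_{0,T-1}^X(x_0)$.

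For the third claim we may assume $r \ge 0$. Indeed, replacing a negative $r$ or $s$ by $0$ changes neither $A$ nor $\phi$, and can only reduce the factor $2b-a-r-2$. Let
\[
D(x) = K_{sa}(X_s,x) - K_{ra}(X_r,x).
\]
Almost surely $D$ is supported on states reachable at time $a$. Because $K_{su} = K_{sa}K_{au}$ and $K_{ru} = K_{ra}K_{au}$,
\[
\sum_{u=a}^{b-1} \big(A(s,u) - A(r,u)\big) = \E \sum_x D(x)\, G_{ab}^X(x).
\]
Let $Y_t = X_{\min\{t,r\}}$ be the rollout stopped at time $r$. The function $\Delta_{ab} V_b^Y$ depends only on $X_{0:r}$, and $\E[D(x) \mid X_{0:r}] = 0$ by the Markov property. So the last expression equals
\[
\E \sum_x D(x) \big(G_{ab}^X(x) - (\Delta_{ab} V_b^Y)(x)\big).
\]
The sequences $X_{0:b-1}$ and $Y_{0:b-1}$ differ in at most $b-1-r$ places, so $|V_b^X - V_b^Y| \le b-1-r$ everywhere. For $x$ reachable at time $a$, equation \eqref{eq:frozen} and $\eps$-accuracy now give
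\[
\big|G_{ab}^X(x) - (\Delta_{ab} V_b^Y)(x)\big| \le 2\eps(b-1-r) + 2\eps(b-1-a).
\]
Finally, $\E\|D\|_1 = \phi(r,s,a)$.
\end{proof}

\begin{lem}
For $r \le s \le v \le a \le T-1$, $\ \phi(r,s,a) \le \sqrt{8\, I(X_s; X_v \mid X_r)\, I(X_v; X_a \mid X_r)}$.
\end{lem}
\begin{proof}
Let $p = K_{sv}(X_s,\cdot)$, $q = K_{rv}(X_r,\cdot)$, and $\beta(y) = \|K_{va}(y,\cdot) - K_{ra}(X_r,\cdot)\|_1$. Since $p - q$ sums to zero,
\[
K_{sa}(X_s,\cdot) - K_{ra}(X_r,\cdot) = \sum_y \big(p(y) - q(y)\big)\big(K_{va}(y,\cdot) - K_{ra}(X_r,\cdot)\big).
\]
Apply the triangle inequality and then Cauchy--Schwarz, omitting terms with $p(y) + q(y) = 0$:
\[
\phi(r,s,a)^2 \le \E\bigg[\sum_y \frac{(p(y) - q(y))^2}{p(y) + q(y)}\bigg] \cdot \E\bigg[\sum_y \big(p(y) + q(y)\big)\beta(y)^2\bigg].
\]

For the first factor, $(\sqrt p + \sqrt q)^2 \le 2(p+q)$, and the squared Hellinger distance is at most the KL divergence. So
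\[
\sum_y \frac{(p(y) - q(y))^2}{p(y) + q(y)} \le 2 \sum_y \big(\sqrt{p(y)} - \sqrt{q(y)}\big)^2 \le 2\,\KL(p \,\|\, q).
\]
By the Markov property, $\E\,\KL(p \,\|\, q) = I(X_s; X_v \mid X_r)$.

For the second factor, $\beta$ depends only on $X_r$, and $\E[p \mid X_r] = q$ is the conditional distribution of $X_v$. So this factor equals $2\,\E[\beta(X_v)^2]$. By Pinsker's inequality it is at most
\[
4\, \E\, \KL\big(K_{va}(X_v,\cdot) \,\big\|\, K_{ra}(X_r,\cdot)\big) = 4\, I(X_v; X_a \mid X_r).
\]
Multiplying the two bounds proves the lemma.
\end{proof}

\begin{theorem}
For every environment, every depth $T$, and every $\eps$-accurate model,
\[
m \le h^* \le 2m + \eps\big(8 \min\{1,\cH\} + 99\, \cI\big) \le 2m + 107\,\eps\,\cH .
\]
\end{theorem}
\begin{proof}
The first inequality is in Lemma~\ref{lem:basic}, and the last holds because $\cI \le \cH$. For the middle one, fix $F$ as in \eqref{eq:dual}.

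Let $\ell = \lceil \log_2 T \rceil$ and draw $\theta$ uniformly from $\{0, \dots, 2^\ell - 1\}$. For $0 \le j \le \ell$, let $a_j(u)$ be the largest integer at most $u$ that is congruent to $\theta$ modulo $2^j$. Define branching times
\[
s_j(u) = a_j(u) - 2^{j+1}.
\]
Then $s_0(u) = u-2$. Also $s_\ell(u) < 0$, so $A(s_\ell(u),u) = A(0,u)$. By Lemma~\ref{lem:branch}, for every $\theta$,
\begin{equation}\label{eq:stages}
\E F(X) - \E F(Z) \le 2Tm + \sum_{u=0}^{T-2} \big(A(u,u) - A(u-2,u)\big) + \sum_{j=0}^{\ell-1} S_j,
\end{equation}
where
\[
S_j = \sum_{u=0}^{T-2} \big(A(s_j(u),u) - A(s_{j+1}(u),u)\big).
\]

\emph{The first sum.} Apply Lemma~\ref{lem:branch} with $r = u-2$, $s = a = u$ and $b = u+1$. The term with index $u$ is at most $4\eps\,\phi(u-2,u,u)$. Since $1 - x \le \ln(1/x)$,
\[
\phi(u-2,u,u) = 2\,\E\big[1 - K_{u-2,u}(X_{u-2},X_u)\big] \le 2\min\{1, \Ent(X_u \mid X_{u-2})\}.
\]
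So the first sum in \eqref{eq:stages} is at most $8\eps T \min\{1,\cH\}$.

\emph{One stage.} Let $\eta_t(i) = \Ent(X_t \mid X_{t-i})$. By the data processing inequality it is nondecreasing in $i$. It is at most $\Ent(X_t)$, and it vanishes for $t \le 0$.

Fix $j$ and let $d = 2^j$. Group the terms of $S_j$ by the value $a = a_j(u)$. Within a group, the two branching times are constants
\[
s = a - 2d \qquad \text{and} \qquad r \in \{a - 4d,\ a - 5d\}.
\]
If $a \le 0$, both are negative and the group contributes nothing. Otherwise the group is $\{a, \dots, b-1\}$ with $b = \min\{a+d, T-1\}$. Since $2b - a - r \le 7d$, Lemma~\ref{lem:branch} bounds its contribution by $14\,\eps d\,\phi(r,s,a)$.

Let $v = a - d$. By the Markov property and the monotonicity of $\eta$,
\begin{align*}
I(X_s; X_v \mid X_r) &= \eta_v(v-r) - \eta_v(d) \le \eta_v(4d) - \eta_v(d),\\
I(X_v; X_a \mid X_r) &= \eta_a(a-r) - \eta_a(d) \le \eta_a(8d) - \eta_a(d).
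\end{align*}
Lemma~\ref{lem:forget} and the inequality $\sqrt{8xy} \le \sqrt2\,(x+y)$ give
\[
\phi(r,s,a) \le \sqrt2\, \big(\eta_{a-d}(4d) - \eta_{a-d}(d) + \eta_a(8d) - \eta_a(d)\big).
\]
The right side does not depend on $\theta$. Each $a \in \{1, \dots, T-2\}$ begins a group with probability $1/d$. All of the entropy differences are nonnegative, so
\[
\E_\theta\, S_j \le 14\sqrt2\,\eps \sum_{t=1}^{T-1} \Big(\eta_t(2^{j+2}) - \eta_t(2^j) + \eta_t(2^{j+3}) - \eta_t(2^j)\Big).
\]

\emph{All stages.} For each $t$ and each integer $c \ge 1$, telescoping gives
\[
\sum_{j=0}^{\ell-1} \big(\eta_t(2^{j+c}) - \eta_t(2^j)\big) \le c\,\big(\Ent(X_t) - \eta_t(1)\big) = c\, I(X_{t-1}; X_t).
\]
Using this with $c = 2$ and $c = 3$,
\[
\sum_{j=0}^{\ell-1} \E_\theta\, S_j \le 70\sqrt2\, \eps\, T\, \cI \le 99\,\eps\, T\, \cI .
\]
Averaging \eqref{eq:stages} over $\theta$ therefore shows that
\[
\E F(X) - \E F(Z) \le T\Big(2m + 8\eps \min\{1,\cH\} + 99\,\eps\,\cI\Big).
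\]
This holds for every $F$, so \eqref{eq:dual} completes the proof.
\end{proof}

\end{document}
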